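# How dependent are conformal $p$-values after a change?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online conformal $p$-values computed from exchangeable data are uniform and independent. A changepoint generally destroys both properties. The loss of uniformity is well studied; we determine the loss of independence. Suppose the data switch from a continuous law $R$ to a continuous law $Q$ at time $\tau$, and let $T_\tau$ be the Kullback–Leibler divergence of the entire infinite sequence of $p$-values from the product of its marginals. Unless one law lies wholly to one side of the other, $T_\tau$ stays bounded as $\tau\to\infty$ if and only if $\log(dQ/dR)$ has finite weighted Dirichlet energies $\mathcal E_R$ and $\mathcal E_Q$. In that case
$$T_\tau\to \tfrac16\mathcal E_R+\tfrac1{12}\mathcal E_Q-\tfrac12\mathrm{KL}(R\|Q).$$
The limit is at least $\frac16\mathrm{KL}(R\|Q)+\frac13\mathrm{KL}(Q\|R)$, with equality exactly for proportional-odds changes. A Gaussian mean shift of size $\mu$ narrowly fails the criterion, and $T_\tau\sim\frac{\mu^2}{4}\log\log\tau$. We also prove a finite-sample bound, valid for every changepoint and horizon, and apply the results to empirical distributions of $p$-values and to conformal test martingales.

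## 1. Introduction

Conformal methods for changepoint analysis convert a data stream into $p$-values by ranking each observation among its predecessors. Before a change, these $p$-values are i.i.d. uniform, which makes the methods valid. Power depends on their joint law after the change. Bhattacharyya and Ramdas (2025) study how far a post-change $p$-value is from uniform. They point to possible dependence among the $p$-values as the obstacle to analyzing their empirical distribution with standard tools.

We ask how much dependence there is. Every post-change observation is compared with the same $\tau$ pre-change observations, so one might expect the dependence to grow with $\tau$ and with the length of the stream. For smooth changes it remains bounded in both. We characterize these changes and compute the limit.

**Notation.** A distribution and its CDF share a symbol. Logarithms are natural, $I(\cdot\,;\cdot)$ is mutual information, and $\mathrm{Ent}(Z)=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$. The space $H^1_{\rm loc}$ consists of locally absolutely continuous functions with locally square-integrable derivative. The constant $C$ may change from line to line.

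### 1.1 Measuring the dependence of conformal $p$-values

**Assumption 1 (Single change).** The variables $X_1,X_2,\dots$ are independent, with law $R$ up to time $\tau\ge1$ and law $Q$ afterwards. Both CDFs are continuous.

The $X_j$ may be the values of a fixed score function on an arbitrary data space. The randomized conformal $p$-values are
$$p_k=\frac{S_k-1+\theta_k}{k},\qquad S_k=\#\{j\le k:X_j\le X_k\},$$
where the $\theta_k$ are i.i.d. $U(0,1)$ and independent of the data. Their *total correlation* is
$$T_{\tau,n}=\mathrm{KL}\Big(\mathrm{Law}(p_1,\dots,p_n)\,\Big\|\,\bigotimes_{k\le n}\mathrm{Law}(p_k)\Big).$$
It is nondecreasing in $n$, and we write $T_\tau=\lim_nT_{\tau,n}$. We call $R,Q$ *separated* if $\{R(x),Q(x)\}=\{0,1\}$ for some $x$.

### 1.2 Related Works

**Conformal $p$-values under a change.** Independence under exchangeability is due to Vovk et al. (2003). Dandapanthula and Ramdas (2025) use it for changepoint localization, and Bhattacharyya and Ramdas (2025) analyze their algorithm. Bhattacharyya and Ramdas (2026) study post-change $p$-values to obtain first-order optimal detection delays, and Hore et al. (2026) learn betting functions for such $p$-values. To our knowledge, the amount of dependence has not been determined in this literature. Bates et al. (2023) and Gazin et al. (2024) treat a different dependence, caused by reusing a fixed calibration set, which is present even without a change.

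**Ranks and order statistics.** Khmaladze and Parjanadze (1986) prove limit theorems for linear statistics of sequential ranks. Gnedin and Nitecki (2005) study exact independence of these ranks for rearranged samples. Hájek (1974) shows that ranks retain two-sample information to first order. The weight in our energies appears in the work of Bobkov and Ledoux (2019) on variances of order statistics, as does the Gaussian $\log\log n$ rate. We follow them in applying functional inequalities to order statistics.

**Approximate independence.** Han and Niles-Weed (2024) prove bounds, independent of sample size, on the divergence between a randomly permuted independent sample and an i.i.d. one. That problem retains the values and discards their time order, whereas ours retains only the ranks in time order.

### 1.3 Our Contributions

- We express $T_\tau$ exactly through the conditional law of one $p$-value given the order statistics (Theorem 1).
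- We bound $T_{\tau,n}$ explicitly for all $\tau$ and $n$ (Theorem 2).
- We find $\lim_\tau T_\tau$ for every pair of continuous laws (Theorem 3), with a sharp lower bound and its equality cases (Corollary 4).
- We find the exact growth for Gaussian mean shifts, both online and offline (Theorem 5).

**Structure of the paper.** Section 2 states these results and Section 3 gives applications. All proofs are in Appendix A.

## 2. Dependence of conformal $p$-values under distribution change

Write $k=\tau+m$ with $m\ge1$, and let $\mathcal B_k=(X_{(1)},\dots,X_{(k)})$ be the order statistics of the first $k$ observations. Let $W_i$ indicate that $X_{(i)}$ arrived after the change, and put
$$w_i=\mathbb E[W_i\mid\mathcal B_k],\qquad J(\tau,m)=\sum_{i\le k}\mathrm{Ent}(w_i).$$
By symmetry among the post-change observations, $\mathbb P(S_k=i\mid\mathcal B_k)=w_i/m$. Under exchangeability, $p_k$ is independent of $\mathcal B_k$. The failure of this property accounts for all the dependence among the $p$-values.

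**Theorem 1.** *Under Assumption 1,*
$$T_\tau=\sum_{k>\tau}I(p_k;\mathcal B_k)=\sum_{m\ge1}\frac{J(\tau,m)}m. \tag{1}$$
*For $n>\tau$,*
$$T_{\tau,n}=\sum_{m\le n-\tau}\frac{J(\tau,m)}m-I(p_1,\dots,p_n;\mathcal B_n). \tag{2}$$

For $m=1$ and $Q\ll R$, the weights are proportional to $\frac{dQ}{dR}(X_{(i)})$, as in Tibshirani et al. (2019). Theorem 1 of Bhattacharyya and Ramdas (2025) uses those weights for every $m$. This cannot hold in general, because $w_i/m\le1/m$. We work with the exact weights and do not use that theorem.

**Assumption 2 (Regular likelihood ratio).** $R$ and $Q$ are mutually absolutely continuous. With $f=dQ/dR$ and $\ell=\log f$, the function $\ell\circ R^{-1}$ has a locally absolutely continuous version on $(0,1)$.

The same then holds for $\ell\circ Q^{-1}$. For $P\in\{R,Q\}$, define the *energy measure*
$$\mathcal E_P(A)=\int_{\{t:\,P^{-1}(t)\in A\}}t(1-t)\,\big[(\ell\circ P^{-1})'(t)\big]^2\,dt.$$
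We also write $\mathcal E_P$ for its total mass, and $\mathcal E=\mathcal E_R+\mathcal E_Q$. For positive continuous densities $r,q$ on an interval,
$$d\mathcal E_R=\frac{R(1-R)}{r}\,\ell'^2\,dx,\qquad d\mathcal E_Q=\frac{Q(1-Q)}{q}\,\ell'^2\,dx. \tag{3}$$
The pair has *finite energy* if Assumption 2 holds and $\mathcal E<\infty$. Cauchy and logistic location shifts have finite energy. Gaussian mean shifts do not, since the densities in (3) decay like $1/|x|$.

We will use the axially symmetric case of Onofri's inequality on the two-sphere.

**Fact 2.1 (Onofri, 1982).** *Let $h$ be locally absolutely continuous on $(0,1)$ with $\int t(1-t)h'^2\,dt<\infty$. Then $h$ is integrable and*
$$\log\int_0^1e^h\,dt\le\int_0^1h\,dt+\frac14\int_0^1t(1-t)h'^2\,dt.$$
*Equality holds if and only if $e^{h(t)}$ is proportional to $(1+(\vartheta-1)t)^{-2}$ for some $\vartheta>0$.*

Taking $h=\ell\circ R^{-1}$ and $h=-\ell\circ Q^{-1}$ gives
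$$\mathcal E_R\ge4\,\mathrm{KL}(R\|Q),\qquad \mathcal E_Q\ge4\,\mathrm{KL}(Q\|R). \tag{4}$$

**Theorem 2 (Finite-sample bound).** *Let Assumptions 1 and 2 hold with both divergences finite. Let $A$ be an interval with $\delta:=\max\{R(A^c),Q(A^c)\}\le n^{-5}$. Then, for every $\tau$,*
$$T_{\tau,n}\le4\big(2+\mathrm{KL}(Q\|R)\big)\mathcal E_R(A)+4\big(2+\mathrm{KL}(R\|Q)\big)\mathcal E_Q(A)+2\sqrt{n^5\delta}.$$
*In particular, a pair of finite energy satisfies $\sup_\tau T_\tau\le8(\mathcal E_R+\mathcal E_Q)+2\mathcal E_R\mathcal E_Q$.*

The interval $A$ lets the bound cover infinite energies too. By (3), it gives $T_{\tau,n}=O(\log n)$, uniformly in $\tau$, for a change of Gaussian variance or of exponential rate. The proof applies a logarithmic Sobolev inequality to the weights $w_i$.

Our main result requires only Assumption 1.

**Theorem 3 (Limiting dependence).** *If $R,Q$ are separated, then $T_\tau=0$ for every $\tau$. Otherwise,*
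$$\lim_{\tau\to\infty}T_\tau=\begin{cases}\dfrac{\mathcal E_R}{6}+\dfrac{\mathcal E_Q}{12}-\dfrac{\mathrm{KL}(R\|Q)}2&\text{if the pair has finite energy},\\[2mm]+\infty&\text{if it does not.}\end{cases}$$

Boundedness is therefore a matter of smoothness. A logistic shift of any size produces bounded dependence, while an arbitrarily small jump in the likelihood ratio does not.

The proof linearizes $w_i$ when $m/\tau\to z$ and turns (1) into an integral over $z$. For the converse, a duality argument shows that bounded dependence forces the likelihood ratio to have a weak derivative. Onofri's inequality then prevents the negative term from cancelling an infinite energy.

**Corollary 4 (Sharp lower bound).** *If $R,Q$ are not separated, then*
$$\lim_{\tau\to\infty}T_\tau\ge\tfrac16\mathrm{KL}(R\|Q)+\tfrac13\mathrm{KL}(Q\|R).$$
*The two sides are finite and equal if and only if $\frac{Q}{1-Q}=\vartheta\frac{R}{1-R}$ for some $\vartheta>0$.*

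For a standard logistic law shifted by $\mu$, the limit is $\frac\mu2\coth\frac\mu2-1$. At $\mu=1$ this is about $0.08$ nats for the whole infinite sequence.

**Theorem 5 (Gaussian mean shift).** *Let $R=N(0,1)$ and $Q=N(\mu,1)$ with $\mu\ne0$. Then, as $\tau\to\infty$ and $n\to\infty$ respectively,*
$$T_\tau\sim\frac{\mu^2}4\log\log\tau,\qquad T_{\lfloor cn\rfloor,n}\sim\frac{\mu^2}8\log\log n\quad\text{for every }c\in(0,1).$$

Both tails contribute equally to the infinite sequence. Over a horizon proportional to $\tau$, only the tail favored by $Q$ contributes at this order.

## 3. Consequences for conformal tests and martingales

**Empirical distributions.** Bounds on $T_{\tau,n}$ allow concentration inequalities for independent variables to be used after a change. Let $\Pi=\bigotimes_{k\le n}\mathrm{Law}(p_k)$, and let $\widehat F_n$ be the empirical CDF of $p_1,\dots,p_n$.

**Proposition 6.** *For every Borel set $B$ with $0<\Pi(B)<1$, and for an absolute constant $C_0$,*
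$$\mathbb P\big((p_1,\dots,p_n)\in B\big)\le\frac{T_{\tau,n}+\log2}{\log(1/\Pi(B))},\qquad \mathbb E\|\widehat F_n-\mathbb E\widehat F_n\|_\infty^2\le\frac{T_{\tau,n}+C_0}{n}.$$

Under finite energy, any sequence of events whose probability vanishes for independent $p$-values with the same marginals also has vanishing probability for the actual ones. Moreover, $\widehat F_n$ concentrates at rate $n^{-1/2}$, uniformly in $\tau$.

**Betting.** At time $n$, a conformal test martingale is a density $M_n$ on $[0,1]^n$ evaluated at the $p$-values. Call it *predetermined* if $M_n=\prod_{k\le n}h_k(p_k)$ for nonrandom densities $h_k$. Let $G_n^{\rm all}$ and $G_n^{\rm pre}$ be the largest values of $\mathbb E\log M_n$ over all martingales and over predetermined ones. Both are oracle benchmarks, in that the bets may use $(\tau,R,Q)$.

**Proposition 7.** *We have $G_n^{\rm all}-G_n^{\rm pre}=T_{\tau,n}$. For a pair of finite energy, $\lim_nG_n^{\rm all}=\tau\,\mathrm{KL}(R\|Q)$ and*
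$$\lim_nG_n^{\rm pre}=\Big(\tau+\frac12\Big)\mathrm{KL}(R\|Q)-\frac{\mathcal E_R}6-\frac{\mathcal E_Q}{12}+o(1)\qquad(\tau\to\infty).$$

The available evidence grows linearly in $\tau$, while adapting the bets to past $p$-values is worth only a constant.

## 4. Conclusion

We determined when conformal $p$-values remain within a bounded divergence of independence after a change, and we computed the limit. The results concern one change, independent observations and a fixed score without ties. Scores learned from the stream and multiple changes remain open. We also do not know whether $T_\tau$ is monotone in $\tau$. If it is, the limit in Theorem 3 is a sharp finite-sample bound.

## References

- Bates, S., Candès, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.* 51.
- Bhattacharyya, S. and Ramdas, A. (2025). Theoretical guarantees for change localization using conformal p-values. arXiv:2510.08749.
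- Bhattacharyya, S. and Ramdas, A. (2026). Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179.
- Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261.
- Dandapanthula, S. and Ramdas, A. (2025). Offline changepoint localization using a matrix of conformal p-values. arXiv preprint.
- Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35.
- Gazin, U., Blanchard, G. and Roquain, E. (2024). Transductive conformal inference with adaptive scores. *AISTATS*.
- Gnedin, A. and Nitecki, Z. (2005). Rank independence and rearrangements of random variables. arXiv:math/0505692.
- Hájek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.* 35.
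- Hájek, J. (1974). Asymptotic sufficiency of the vector of ranks in the Bahadur sense. *Ann. Statist.* 2.
- Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
- Hore, R., Wang, R. and Ramdas, A. (2026). Online monotone density estimation and log-optimal calibration. arXiv:2602.08927.
- Khmaladze, E. V. and Parjanadze, A. M. (1986). Functional limit theorems for linear statistics from sequential ranks. *Probab. Theory Related Fields* 73.
- Mueller, C. and Weissler, F. (1982). Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the n-sphere. *J. Funct. Anal.* 48.
- Onofri, E. (1982). On the positivity of the effective action in a theory of random surfaces. *Comm. Math. Phys.* 86.
- Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory Ser. A* 77.
- Shorack, G. and Wellner, J. (1986). *Empirical Processes with Applications to Statistics*. Wiley.
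- Tibshirani, R., Barber, R., Candès, E. and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.
- Vovk, V., Nouretdinov, I. and Gammerman, A. (2003). Testing exchangeability on-line. *ICML*.

## Appendix A. Auxiliary Lemmas and Proofs

**Fact A.1 (Darroch, 1964; see Pitman, 1997).** *A sum of independent Bernoulli variables has a log-concave mass function, and each mode differs from the mean by less than one.*

**Fact A.2 (Mueller and Weissler, 1982).** *Under the uniform law on the unit sphere $S^d$, every positive Lipschitz function $h$ satisfies $\mathrm{Ent}(h)\le\frac1{2d}\mathbb E[|\nabla h|^2/h]$.*

**Conventions.** Except in the proof of Theorem 5, replace each $X_j$ by $(R(X_j)+Q(X_j))/2$. This preserves the ranks almost surely, and also the energies and divergences. The laws now have densities $r,q$ on $(0,1)$ with $r+q=2$, and $f=q/r$ on $\{r>0\}$. For $z>0$, set
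$$\pi=\pi_z=\frac{zq}{r+zq},\qquad\rho=\rho_z=1-\pi,\qquad u=R+zQ,\qquad V=V(z)=\int\pi\,dR.$$
The coordinate $u\in(0,1+z)$ is a bi-Lipschitz function of $x$, and
$$dR=\rho\,du,\qquad z\,dQ=\pi\,du,\qquad z\,\partial_z\pi=\pi\rho,\qquad V=\int\pi\rho\,du\le1.$$
Here $\partial_z$ is taken at fixed $x$. We write $\pi'$ for $d\pi/du$ and $1_v$ for the indicator of $\{u\le v\}$.

By Bayes' rule, given $\mathcal B_k$, the vector $W$ consists of independent Bernoulli$(\pi_z(X_{(i)}))$ variables conditioned to sum to $m$. This holds for every $z$. Put $\Sigma_{ia}=\mathrm{Cov}(W_i,W_a\mid\mathcal B_k)$. Log-concavity in Fact A.1, applied to the sum omitting $i$ and $a$, gives $\Sigma_{ia}\le0$ for $a\ne i$. Since $\sum_a\Sigma_{ia}=0$,
$$\sum_a|\Sigma_{ia}|=2w_i(1-w_i). \tag{5}$$

When $z$ is specified, take $m=\lceil z\tau\rceil$ and define
$$\mathbb G(\varphi)=\tau^{-1/2}\sum_{j\le k}\big(\varphi(X_j)-\mathbb E\varphi(X_j)\big),\qquad \langle\varphi,\psi\rangle=\mathrm{Cov}_R(\varphi,\psi)+z\,\mathrm{Cov}_Q(\varphi,\psi),$$
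with $\|\varphi\|^2=\langle\varphi,\varphi\rangle$. For bounded $\varphi$,
$$\Big|\sum_{j\le k}\varphi(X_j)-\tau\int\varphi\,du-\sqrt\tau\,\mathbb G(\varphi)\Big|\le\|\varphi\|_\infty. \tag{6}$$

The first lemma is a version of Hájek's (1964) approximation of inclusion probabilities. Its proof combines Fact A.1 with tilting, as in Pitman (1997).

**Lemma A.1.** *Suppose $V>0$. Put $\Gamma=1+|\mathbb G(\pi)|+|\mathbb G(\pi\rho)|$, $\xi=-\mathbb G(\pi)/(V\sqrt\tau)$ and $K=200(1+z)^2/V^6$. Then, for all $i\neq a$,*
$$\big|w_i-(\pi+\xi\pi\rho)(X_{(i)})\big|\le K\Gamma^2/\tau,\qquad|\Sigma_{ia}|\le K\Gamma^2/\tau.$$

*Proof.* Let $\kappa=10(1+z)/V^3$, so that $K=2\kappa^2$. If $\Gamma>\sqrt\tau/\kappa$, both $1$ and $|\xi|$ are at most $\kappa^2\Gamma^2/\tau$, and the claims follow. Assume $\Gamma\le\sqrt\tau/\kappa$.

Let $M(t)=\sum_j\pi_{ze^t}(X_j)$. From $|\pi_{ze^t}-\pi-t\pi\rho|\le t^2/2$ and (6),
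$$|M(t)-m-\tau V(t-\xi)|\le2+|t|\sqrt\tau\,\Gamma+(1+z)\tau t^2.$$
The points $t_\pm=\xi\pm\kappa\Gamma^2/\tau$ satisfy $|t_\pm|\le2\Gamma/(V\sqrt\tau)$. At these points the right side is at most $8(1+z)\Gamma^2/V^2$. Hence $M(t_+)\ge m+2$ and $M(t_-)\le m-2$.

Represent $W$ using the parameter $ze^t$, and put $s=\pi_{ze^t}(X_{(i)})$. Both $w_i$ and $\mathbb P(W_i=1\mid\mathcal B_k,W_a)$ have the form
$$\frac{sP(j-1)}{sP(j-1)+(1-s)P(j)},\qquad j\in\{m-1,m\},$$
where $P$ is the mass function of a Bernoulli sum with mean in $[M(t)-2,M(t)]$. Fact A.1 gives $P(j-1)\le P(j)$ at $t_+$ and the reverse inequality at $t_-$. So these probabilities lie between $\pi_{ze^{t_-}}(X_{(i)})$ and $\pi_{ze^{t_+}}(X_{(i)})$.

Both endpoints are within $2\kappa\Gamma^2/\tau$ of $(\pi+\xi\pi\rho)(X_{(i)})$, which proves the first claim. The second follows because $\Sigma_{ia}$ is $w_a(1-w_a)$ times the difference of the two conditional probabilities given $W_a$. ∎

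Under Assumption 2, define for a Borel set $A$
$$\gamma_a^A=\mathbf 1\{X_{(a)}\in A\}\Big[\frac{1-W_a}\tau\frac{d\mathcal E_R}{dR}(X_{(a)})+\frac{W_a}m\frac{d\mathcal E_Q}{dQ}(X_{(a)})\Big].$$
Then $\mathbb E\sum_a\gamma_a^A=\mathcal E(A)$.

**Lemma A.2.** *Under Assumption 2, let $A$ be an interval with $\mathcal E(A)<\infty$, and let $\delta=\max\{R(A^c),Q(A^c)\}$. For every set $\mathcal I$ of ranks,*
$$\sum_{i\in\mathcal I}\mathrm{Ent}(w_i)\le2\,\mathbb E\sum_a\gamma_a^A\sum_{i\in\mathcal I}|\Sigma_{ia}|+2k\sqrt{k\delta}+k\delta\,\mathcal E(A).$$
*Moreover, if $\tilde\ell=\ell$ on $A$ and $\tilde\ell'=\ell'\mathbf 1_A$, then $\sum_a\mathrm{Var}\,\tilde\ell(X_{(a)})\le2\mathcal E(A)$.*

*Proof.* If $y$ is uniform on $S^{2N+1}$, the sums $t_a=\sum_{j\le2a}y_j^2$, $a\le N$, are distributed as $N$ uniform order statistics. They satisfy $|\nabla t_a|^2=4t_a(1-t_a)$. Applying $R^{-1}$ and $Q^{-1}$ realizes the two sorted samples on $S^{2\tau+1}\times S^{2m+1}$. Fact A.2 and tensorization give
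$$\mathrm{Ent}(h)\le\mathbb E\frac{|\nabla h|_*^2}h,\qquad\text{where }|\nabla h|_*^2=\frac{|\nabla_1h|^2}{4\tau}+\frac{|\nabla_2h|^2}{4m}.$$
Linearizing around a constant gives $\mathrm{Var}(h)\le2\,\mathbb E|\nabla h|_*^2$.

Let $\tilde w$ and $\tilde\Sigma$ be the mean and covariance of the law on $\{W:\sum_aW_a=m\}$ proportional to $\exp\sum_aW_a\tilde\ell(X_{(a)})$. They also satisfy (5).

First suppose that $\tilde\ell'$ is continuous with compact support in $(0,1)$. Since $r,q$ are continuous and positive, each $\tilde\ell(X_{(a)})$ is Lipschitz on the product of spheres, and $|\nabla\tilde\ell(X_{(a)})|_*^2=\gamma_a^A$ almost everywhere. The derivative of $\tilde w_i$ with respect to $\tilde\ell(X_{(a)})$ is $\tilde\Sigma_{ia}$. Cauchy–Schwarz and (5) give
$$|\nabla\tilde w_i|_*^2\le2\tilde w_i\sum_a|\tilde\Sigma_{ia}|\gamma_a^A,\qquad\text{so}\qquad\mathrm{Ent}(\tilde w_i)\le2\,\mathbb E\sum_a|\tilde\Sigma_{ia}|\gamma_a^A.$$

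In general, keep the law of the data fixed and approximate $\tilde\ell'$ by continuous compactly supported functions in $L^2$ with weight $R(1-R)/r+Q(1-Q)/q$. Then $\tilde w,\tilde\Sigma$ converge boundedly and the squared gradients converge to $\gamma_a^A$ in $L^1$. The entropy bound and the variance bound pass to the limit.

Finally, $(w,\Sigma)=(\tilde w,\tilde\Sigma)$ unless some observation falls outside $A$. This has probability at most $k\delta$, even given the value in $A$ of one observation. By (5), replacing $\tilde\Sigma$ by $\Sigma$ costs at most $k\delta\,\mathcal E(A)$. Since $|s\log s-t\log t|\le\sqrt{|s-t|}$ on $[0,1]$, we also have $|\mathrm{Ent}(w_i)-\mathrm{Ent}(\tilde w_i)|\le2\sqrt{k\delta}$. ∎

**Lemma A.3.** *Under Assumption 2, define the nonincreasing functions*
$$\beta_R(y)=\min\Big\{1,\int\frac{f\,dQ}{y(f+y)}\Big\},\qquad\beta_Q(y)=\min\Big\{\frac1{y^2},\int\frac{dR}{f+y}\Big\},$$
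$$D_A(z)=4\int_Af\,\beta_R(zf)\,d\mathcal E_R+4\int_Af\,\beta_Q(zf)\,d\mathcal E_Q.$$
*For every Borel set $A$,*
$$2\,\mathbb E\sum_{a,i}\gamma_a^A|\Sigma_{ia}|\le\frac m\tau D_A\Big(\frac m\tau\Big),$$
$$\int_0^\infty D_A\,dz\le4\big(1+\log2+\mathrm{KL}(Q\|R)\big)\mathcal E_R(A)+4\big(1+\log2+\mathrm{KL}(R\|Q)\big)\mathcal E_Q(A).$$

*Proof.* Condition one observation to equal $x$. Let $w$ be the weight at its rank and put $y=mf(x)/\tau$. The order statistics $\mathcal B'$ of the other observations have a law $P_0$ if the chosen one is pre-change, and a law $P_1$ otherwise. With $L=dP_1/dP_0$, Bayes' rule gives $w=yL/(1+yL)$.

Under $P_0$, we have $L=\mathbb E[1/f(X')\mid\mathcal B']$, where $X'\sim Q$ is one of the other observations. Hence $\mathbb Ew\le y$, and Jensen's inequality gives $\mathbb E(1-w)\le\int\frac f{f+y}dQ$.

Under $P_1$, we have $1/L=\mathbb E[f(X')\mid\mathcal B']$ with $X'\sim R$. Hence $\mathbb E(1-w)\le1/y$ and $\mathbb Ew\le\int\frac y{f+y}dR$.

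So $\mathbb E[w(1-w)]$ is at most $y\beta_R(y)$ in the first case and $y\beta_Q(y)$ in the second. With (5), this proves the first claim. Splitting at $y=1$,
$$\int_0^\infty\beta_R\,dy\le1+\int\log(1+f)\,dQ\le1+\mathrm{KL}(Q\|R)+\log2,$$
by Jensen's inequality for $\int\log(1+1/f)\,dQ$. Likewise $\int_0^\infty\beta_Q\,dy\le1+\mathrm{KL}(R\|Q)+\log2$. ∎

For the next two lemmas, suppose $q\in H^1_{\rm loc}(0,1)$. The open set $\Omega=\{rq>0\}$ is nonempty, since $q$ is continuous with mean one. Thus $V>0$. Define
$$g_u=\pi'(u)\,1_u+\frac{\pi(u)\rho(u)}V\,\pi,\qquad j(z)=\frac12\int_{\{\pi>0\}}\frac{\|g_u\|^2}{\pi(u)}\,du.$$

**Lemma A.4.** *For each $z>0$, $\liminf_\tau J(\tau,\lceil z\tau\rceil)\ge j(z)$. Under finite energy, $J(\tau,\lceil z\tau\rceil)\to j(z)$.*

*Proof.* Fix $u$ at which $\pi$ is positive and differentiable. Let $i=\lceil\tau u\rceil$, and let $U_i$ be $X_{(i)}$ in the coordinate $u$. By (6),
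$$\big|\sqrt\tau(U_i-u)+\mathbb G(1_{U_i})\big|\le2/\sqrt\tau. \tag{7}$$
The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality for the two samples bounds every moment of $\sup_t|\mathbb G(1_t)|$ uniformly in $\tau$. Hoeffding's inequality does the same for $\Gamma$. By Donsker's theorem, $\mathbb G(1_{U_i})-\mathbb G(1_u)\to0$ in probability. Lemma A.1 therefore gives
$$Z:=\sqrt\tau\,(w_i-\pi(u))=-\mathbb G(g_u)+o_P(1),\qquad\|Z\|_{L^3}\le C(1+\omega(u)),$$
where $\omega(u)=\sup_{t\neq u}|\pi(t)-\pi(u)|/|t-u|<\infty$ and $C$ does not depend on $u$. In particular, $\mathrm{Var}\,Z\to\|g_u\|^2$.

The function $d(s,t)=s\log(s/t)-s+t$ satisfies
$$d(s,t)\le\frac{(s-t)^2}t,\qquad\Big|d(s,t)-\frac{(s-t)^2}{2t}\Big|\le\frac{|s-t|^3}{t^2}. \tag{8}$$
Also $\mathrm{Ent}(w_i)=\mathbb E\,d(w_i,\mathbb Ew_i)\le\mathbb E\,d(w_i,\pi(u))$. Hence
$$\tau\,\mathrm{Ent}(w_i)\to\frac{\|g_u\|^2}{2\pi(u)},\qquad\tau\,\mathrm{Ent}(w_i)\le\frac{C(1+\omega(u)^2)}{\pi(u)}.$$
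Since $J=\int_0^{k/\tau}\tau\,\mathrm{Ent}(w_{\lceil\tau u\rceil})\,du$, Fatou's lemma proves the first claim.

Now assume finite energy and let $B=[\varepsilon,1+z-\varepsilon]$. On $B$, $\pi$ is bounded away from zero, and $\omega$ is square integrable by the Hardy–Littlewood maximal inequality. By dominated convergence, the integral over $B$ has a limit that is at most $j(z)$.

Let $\mathcal I$ contain the ranks whose cells $((i-1)/\tau,i/\tau]$ are not inside $B$, so that $|\mathcal I|\le2\varepsilon\tau+3$. By Lemma A.1,
$$\sum_{i\in\mathcal I}|\Sigma_{ia}|\le\mathbf 1\{a\in\mathcal I\}+|\mathcal I|K\Gamma^2/\tau. \tag{9}$$
Given the value of one observation, the mean of $\Gamma^2$ remains uniformly bounded. If that value lies in the interior of $B$, its rank belongs to $\mathcal I$ with probability tending to zero. Lemma A.2 with $A=(0,1)$ yields
$$\limsup_\tau\sum_{i\in\mathcal I}\mathrm{Ent}(w_i)\le2\,\mathcal E(\{u\notin B\})+C\varepsilon.$$
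Let $\varepsilon\downarrow0$. ∎

**Lemma A.5.** *Define the energy measures on $\Omega$ by (3), and let $\Psi(z)=\log V(z)+\int\log(z^{-1}+f)\,dR$. For $0<b<\infty$, with $+\infty$ allowed on both sides,*
$$2\int_0^bj(z)\frac{dz}z=\int_\Omega\frac{1-\rho_b^3}3\,d\mathcal E_R+\int_\Omega\Big(\frac{\pi_b^2}2-\frac{\pi_b^3}3\Big)d\mathcal E_Q+\Psi(b)-\log\int f\,dR. \tag{10}$$

*Proof.* From $\int\pi\,dR=V$ and $\int\pi\,dQ=1-V/z$ we obtain
$$\|1_u\|^2=R(1-R)+zQ(1-Q),\qquad\langle1_u,\pi\rangle=V(Q-R),\qquad\|\pi\|^2=V-V^2(1+z^{-1}).$$
Therefore
$$\frac{\|g_u\|^2}\pi=\frac{\|1_u\|^2\pi'^2}\pi+2\pi'\rho\,(Q-R)+\pi\rho^2\Big(\frac1V-1-\frac1z\Big). \tag{11}$$
The last term is nonnegative and bounded. The middle term is at most twice the geometric mean of the other two in absolute value.

We have $\pi'=\pi\rho\,d\ell/du$ on $\Omega$, and $\pi'=0$ almost everywhere off $\Omega$. So the first term integrates to
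$$F(z)=\int_\Omega\pi\rho^3\,d\mathcal E_R+\int_\Omega\pi^2\rho^2\,d\mathcal E_Q. \tag{12}$$
If $F(z)=\infty$, then $j(z)=\infty$. Otherwise, note that $\int\pi\rho^2\,du=zV'$. Since $Q-R$ vanishes at both ends, integration by parts shows that the middle term integrates to
$$\int\rho^2\,d(Q-R)=V'-(1-V-zV').$$
The last term integrates to $zV'/V-zV'-V'$. In both cases,
$$2j(z)=F(z)+zV'/V-1+V=F(z)+z\Psi'(z).$$
Integrate against $dz/z$, using $d\pi=\pi\rho\,dz/z$ at fixed $x$. Finally, $\Psi(z)=\log(V/z)+\int\log(1+zf)\,dR$ tends to $\log\int f\,dR$ as $z\downarrow0$. ∎

**Lemma A.6.** *If $R,Q$ are not separated and $\liminf_\tau J(\tau,\lceil z\tau\rceil)<\infty$ for some $z$, then $q$ has a version in $H^1_{\rm loc}(0,1)$.*

*Proof.* Work along a subsequence on which $J$ is bounded. Fix $v\in(0,1+z)$ and put $Y=\sqrt\tau\,\mathbb G(1_v)$, which is a function of $\mathcal B_k$. Hoeffding's lemma gives $\mathbb Ee^{sY}\le e^{ks^2/8}$. The variational formula for relative entropy then gives
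$$\mathbb E\big[\mathbb E(Y\mid S_k)^2\big]\le\frac k2I(S_k;\mathcal B_k)=\frac{kJ}{2m}\le C.$$
Thus $|\mathbb E[\varphi(S_k/\tau)Y]|^2\le C\,\mathbb E\varphi(S_k/\tau)^2$ for every $\varphi\in C_c^\infty(0,1+z)$.

Let $\mathbb G'$ be $\mathbb G$ with its last summand removed. Given that $X_k$ has coordinate $u$,
$$S_k/\tau=u+\tau^{-1/2}\mathbb G'(1_u)+O(1/\tau),\qquad Y=\sqrt\tau\,\mathbb G'(1_v)+\eta(u),$$
where $\eta=1_v-\int1_v\,dQ$ is bounded by one. A Taylor expansion shows that the conditional mean of $\varphi(S_k/\tau)Y$ converges boundedly to $\varphi'(u)\langle1_u,1_v\rangle+\varphi(u)\eta(u)$. Integrating against $dQ=\pi\,du/z$, we get
$$\Big|\int\varphi'(u)\,\langle1_u,1_v\rangle\,\pi(u)\,du\Big|\le C\|\varphi\|_{L^2(du)},$$
with $C$ independent of $\varphi$.

Hence $u\mapsto\langle1_u,1_v\rangle\pi(u)$ belongs to $H^1$. The first factor is Lipschitz. At $u=v$ it equals $R(1-R)+zQ(1-Q)$, which is positive because the laws are not separated. So $\pi$ is $H^1$ near every $v$, and the same holds for $q=2\pi/(\pi+z\rho)$. ∎

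**Proof of Theorem 1.** The randomizers are independent of each other and of the data, so we may replace each $p_k$ by $S_k$. The formula $\mathbb P(S_k=i\mid\mathcal B_k)=w_i/m$ gives $I(S_k;\mathcal B_k)=J(\tau,m)/m$. For $k\le\tau$ this information is zero. Conditioning additionally on $(X_j)_{j>k}$ changes nothing.

The tuples $(S_{k+1},\dots,S_n,\mathcal B_n)$ and $(\mathcal B_k,X_{k+1},\dots,X_n)$ determine each other. The chain rule therefore gives
$$T_{\tau,n}+I(S_1,\dots,S_n;\mathcal B_n)=\sum_{k\le n}I(S_k;S_{k+1},\dots,S_n,\mathcal B_n)=\sum_{k\le n}I(S_k;\mathcal B_k),$$
which is (2).

Similarly, the chain rule and monotone convergence give $T_\tau=\sum_kI(S_k;(S_j)_{j>k})$. The future ranks are functions of $\mathcal B_k$ and $(X_j)_{j>k}$. It thus suffices to show that they determine $w_i$.

The future ranks record successive insertions into the sorted list, so they reveal whether $X_j<X_{(i)}$ for every $j>k$. By the strong law, they determine $Q(X_{(1)}),\dots,Q(X_{(k)})$. The CDF $Q$ is injective outside its countably many intervals of constancy, and $\pi=0$ almost everywhere on those intervals. Hence the future ranks determine every $\pi(X_{(i)})$ almost surely, and therefore every $w_i$. ∎

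**Proof of Theorem 2.** We may assume $\mathcal E(A)<\infty$ and $n>\tau$. Combine (2), Lemma A.2 for all ranks, and Lemma A.3. Since $D_A$ is nonincreasing,
$$T_{\tau,n}\le\int_0^\infty D_A\,dz+2\sqrt{n^5\delta}+n^2\delta\,\mathcal E(A).$$
The first claim follows from $n^2\delta\le1$ and $4(1+\log2)+1<8$. For the second, take $A$ to be the whole space and use (4). ∎

**Proof of Theorem 3.** For separated laws, $W$ is deterministic and so $J=0$. In all cases, (1) reads
$$T_\tau=\int_0^\infty\frac\tau{\lceil z\tau\rceil}\,J(\tau,\lceil z\tau\rceil)\,dz. \tag{13}$$

*Finite energy.* By Lemmas A.2 and A.3, the integrand is at most the integrable function $D_{(0,1)}(z)$. Lemma A.4 and dominated convergence give $T_\tau\to\int_0^\infty j(z)\,dz/z$. Let $b\to\infty$ in (10). Then $\pi_b\uparrow1$ and $\Psi(b)\to-\mathrm{KL}(R\|Q)$, while $\int f\,dR=1$. This gives the stated limit.

*Converse.* Suppose the laws are not separated and $\liminf_\tau T_\tau<\infty$. We show that the pair has finite energy. By Fatou's lemma in (13) and Lemma A.6, $q\in H^1_{\rm loc}$. Lemma A.4 then gives $\int_0^\infty j(z)\,dz/z<\infty$. The two weights in (10) are at least $\pi_b^2/3$ and $\pi_b^2/6$, so
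$$\int_\Omega\pi_b^2\,d\mathcal E<\infty\quad\text{for every finite }b.$$

First, $r>0$ throughout $(0,1)$. Otherwise some component of $\{r>0\}$ has an endpoint $x_0\in(0,1)$, at which $\psi=\log(b^{-1}+f)$ tends to infinity. Now $\psi'=\pi_b\ell'$ on $\Omega$, and $\psi'=0$ almost everywhere on $\{q=0\}$. Moreover,
$$d\mathcal E\ge\tfrac12\big[R(1-R)+Q(1-Q)\big]\ell'^2\,dx,$$
and the bracket is positive at $x_0$. So $\psi'$ is square integrable up to $x_0$. Then $\psi$ is bounded there, a contradiction.

Consequently $\int f\,dR=1$, and Fact 2.1 applies to $\psi\circ R^{-1}$. It gives $\int\psi\,dR\ge-\frac14\int_\Omega\pi_b^2\,d\mathcal E_R$. Substituting in (10),
$$2\int_0^bj(z)\frac{dz}z\ge\Big(\frac13-\frac14\Big)\int_\Omega\pi_b^2\,d\mathcal E_R+\frac16\int_\Omega\pi_b^2\,d\mathcal E_Q+\log V(b).$$
Since $V$ is positive and increasing, letting $b\to\infty$ shows that $\mathcal E(\Omega)<\infty$. The endpoint argument, now applied to $\ell$, shows that $q$ cannot vanish in $(0,1)$ either. Thus $\Omega=(0,1)$, and the pair has finite energy. ∎

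**Proof of Corollary 4.** Insert (4) in Theorem 3. A finite equality requires $\mathcal E_R=4\,\mathrm{KL}(R\|Q)$. By Fact 2.1, this means $f\circ R^{-1}(t)=\vartheta(1+(\vartheta-1)t)^{-2}$, which integrates to the proportional-odds relation. Conversely, that relation is symmetric in $R,Q$ up to inverting $\vartheta$, so it gives equality in both parts of (4). ∎

**Proof of Theorem 5.** By reflection, take $\mu>0$. We work on the real line, where $\ell(x)=\mu x-\mu^2/2$. Put
$$\Lambda=\log\log\tau,\qquad s=\sqrt{\log\tau}/\Lambda,\qquad\zeta=(\log\tau)^{2/3},$$
so that $s\ll\zeta\ll s^2\ll\log\tau$. By Mills' ratio, both energy densities are bounded and asymptotic to $\mu^2/|x|$. Each energy measure gives mass $(\mu^2/2+o(1))\Lambda$ to each of $[-s,0]$ and $[0,s]$.

*Step 1: Extreme times.* Use Lemma A.2 with $A_k=\{|x|\le5\sqrt{\log k}\}$. For large $\tau$, its two error terms total at most $k^{-2}$. Since $\int f\,dQ=\int f^{-1}dR=e^{\mu^2}$, Lemma A.3 gives
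$$J(\tau,m)\le C\int_{A_k}\min\Big\{\frac{mf}\tau,\frac\tau{mf}\Big\}dx+k^{-2}.$$
It follows that $J\le C$, and also that $J\le e^{C\sqrt{\log k}}\min\{m/\tau,\tau/m\}+k^{-2}$. Hence the range $|\log z|>\zeta$ contributes $o(1)$ to (13).

All remaining estimates are uniform over $|\log z|\le\zeta$. Jensen's inequality gives $V=z\int(1+zf)^{-1}dQ\ge z/(1+ze^{\mu^2})$, so
$$V^{-1}-z^{-1}\le e^{\mu^2}. \tag{14}$$
Thus $K$, and any fixed moment of $\Gamma$ or of $\sup_t|\mathbb G(1_t)|$, is at most $e^{O(\zeta)}$.

*Step 2: Extreme ranks.* Let $\mathcal I$ contain the ranks whose cells are not inside $u([-s,s])$. Then $|\mathcal I|/\tau\le e^{O(\zeta)-s^2/3}$. Split the sum over $a$ in Lemma A.2 according to whether $|X_{(a)}|>s/2$.

By Lemma A.3, the observations with $|X_{(a)}|>s/2$ contribute to (13) at most
$$C\,\mathcal E\big(\{s/2<|x|\le10\sqrt{\log\tau}\}\big)=O(\log\Lambda).$$
By Hoeffding's inequality, an observation with $|x|\le s/2$ has its rank in $\mathcal I$ with probability at most $\exp(-\tau^{1-o(1)})$. By (9), these observations contribute at most $e^{O(\zeta)-s^2/3}=o(1)$.

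*Step 3: Central ranks.* On $u([-2s,2s])$, the quantities $1/\pi$, $|\pi'|$ and $|\pi''|$ are at most $\tau^{o(1)}$. The complement of this set is at distance at least $\tau^{-o(1)}$ from $u([-s,s])$. So for $u\in u([-s,s])$ and all $t$,
$$|\pi(t)-\pi(u)-\pi'(u)(t-u)|\le\tau^{o(1)}(t-u)^2.$$

Two further bounds hold outside an event of probability $O(\tau^{-10})$. The DKW inequality and (7) give $|U_i-u|\le\tau^{-1/3}$. Bernstein's inequality on a grid of mesh $1/\tau$, together with monotonicity of the counts, gives $|\mathbb G(1_t)-\mathbb G(1_u)|\le\tau^{-1/7}$ whenever $|t-u|\le\tau^{-1/3}$.

With Lemma A.1, these estimates show that $\|Z+\mathbb G(g_u)\|_{L^3}\le\tau^{-1/7+o(1)}$, where $Z$ is as in Lemma A.4. By (8),
$$\tau\,\mathrm{Ent}(w_{\lceil\tau u\rceil})=\frac{\|g_u\|^2}{2\pi(u)}+O(\tau^{-1/8}).$$
The central ranks therefore contribute
$$\frac{1+o(1)}2\int_{e^{-\zeta}}^{e^\zeta}\frac{dz}z\int_{u([-s,s])}\frac{\|g_u\|^2}{\pi(u)}\,du+o(1).$$

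Expand the integrand by (11). Uniformly on $[-s,s]$, we have $\pi_{e^{-\zeta}}\to0$ and $\pi_{e^\zeta}\to1$. Computing as in (12), the first term contributes $(\frac16+\frac1{12}+o(1))\mu^2\Lambda$. By (14), the last contributes at most $e^{\mu^2}\int V'\,dz=O(1)$. The middle term contributes $O(\sqrt\Lambda)$ by Cauchy–Schwarz. This proves the first assertion.

*Step 4: Finite horizon.* For $\tau=\lfloor cn\rfloor$, the sum in (2) stops at $z=(n-\tau)/\tau$, which tends to $b=(1-c)/c$. Since $\pi_b$ tends to $1$ at $+\infty$ and to $0$ at $-\infty$, Steps 1–3 show that this sum is $(\mu^2/8+o(1))\Lambda$.

It remains to bound the subtracted term. Given $W$ and $\mathcal B_n$, the orders within the two samples are uniform. So that term equals $I(W;\mathcal B_n)$. Let $\mathcal B_n'$ be an independent copy of $\mathcal B_n$. Convexity of KL and the exponential form of the conditional law of $W$ give
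$$I(W;\mathcal B_n)\le\mathbb E\,\mathrm{KL}\big(P_{W\mid\mathcal B_n}\,\|\,P_{W\mid\mathcal B_n'}\big)=\sum_i\mathrm{Cov}\big(\ell(X_{(i)}),w_i\big).$$
Since $w_i\in[0,1]$, Step 1 gives $\sum_i\mathrm{Var}\,w_i\le2J=O(1)$. The variance bound in Lemma A.2 with $A=A_n$, together with $\sum_{j\le n}\mathbb E(\ell-\tilde\ell)^2(X_j)=o(1)$, gives $\sum_i\mathrm{Var}\,\ell(X_{(i)})=O(\Lambda)$. By Cauchy–Schwarz, $I(W;\mathcal B_n)=O(\sqrt\Lambda)$. ∎

**Proof of Proposition 6.** Data processing applied to the indicator of $B$ gives
$$T_{\tau,n}\ge\mathbb P\big((p_1,\dots,p_n)\in B\big)\log(1/\Pi(B))-\log2.$$
Next let $Y=n\|\widehat F_n-\mathbb E\widehat F_n\|_\infty^2$. The centering is the same under $\Pi$. Bretagnolle's extension of the DKW inequality to independent, non-identically distributed variables (Shorack and Wellner, 1986, Chapter 25) states that $\Pi(Y>t)\le Ce^{-2t}$ for an absolute constant $C$. Hence $\mathbb E_\Pi e^Y\le1+C$. The variational formula gives $\mathbb EY\le T_{\tau,n}+\log(1+C)$. ∎

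**Proof of Proposition 7.** By Gibbs' inequality, $G_n^{\rm all}$ is the divergence of $(p_1,\dots,p_n)$ from the uniform law, and $G_n^{\rm pre}$ is the sum of the marginal divergences. Their difference is $T_{\tau,n}$.

Under $Q^{\otimes\infty}$ the $p$-values are i.i.d. uniform. So $G_n^{\rm all}$ increases to the divergence of $R^{\otimes\tau}\otimes Q^{\otimes\infty}$ from $Q^{\otimes\infty}$ on the $\sigma$-field generated by all the $p$-values. As in the proof of Theorem 1, the $p$-values determine $Q(X_1),\dots,Q(X_\tau)$, and hence the likelihood ratio $\prod_{j\le\tau}f(X_j)^{-1}$. The limit is therefore $\tau\,\mathrm{KL}(R\|Q)$. Subtracting $T_\tau$ and applying Theorem 3 gives the expansion. ∎
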